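# The Cost of Symmetry in Quadratic Semi-Assignment Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saito's symmetric formulation of the quadratic semi-assignment problem has about half the variables of the standard one, but its LP bound is weaker. We study how much is lost when the data are nonnegative, and how many curtain inequalities are needed to recover it. Without curtain inequalities, the two bounds agree for all flows and assignment costs if and only if the distances satisfy a four-point condition. Our main result concerns curtain inequalities for $K$ sets, chosen from the distances alone. For $n$ locations in the Euclidean plane and $n^4\le K\le 2^n$, the best ratio between the two bounds that can be guaranteed is $\Theta(\log n/\log\log K)$. The upper bound holds for all metrics of bounded doubling dimension. The lower bound holds on the square grid, even when the flows form a path and the standard relaxation is exact.

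Keywords: quadratic semi-assignment, curtain inequalities, LP relaxation, transportation cost

## 1 Introduction

Let $M$ be a set of $m$ objects and $N$ a set of $n$ locations. The *quadratic semi-assignment problem* (QSAP) is

$$
\begin{aligned}
\text{min.}\quad&\sum_{i\in M}\sum_{k\in N}a_{ik}x_{ik}+\sum_{i<j}f_{ij}\sum_{k,l\in N}d_{kl}x_{ik}x_{jl}\\
\text{s. t.}\quad&\sum_{k\in N}x_{ik}=1\quad(i\in M),\qquad x\in\{0,1\}^{M\times N}.
\end{aligned}
$$

Throughout, the assignment costs $a$, flows $f$ and distances $d$ are nonnegative, and $d$ is symmetric.

The standard linearization [2, 15] has one variable for each product $x_{ik}x_{jl}$. For a metric $d$, its relaxation is the earthmover relaxation of metric labeling [3]. Saito [14] merged $x_{ik}x_{jl}$ and $x_{il}x_{jk}$ into one variable and studied the resulting polytope $\mathrm{SQSAP}_{m,n}$. He obtained exponentially many facets, indexed by subsets of $N$, by adapting the *curtain inequalities* of Jünger and Kaibel [10]. In his experiments, which did not use these facets, the symmetric relaxation was faster on large instances but often gave a lower bound than the standard one.

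In facility location, the sites may stay fixed while flows and assignment costs change. We therefore ask the following question. *Given the distances, how close can the symmetric relaxation come to the standard one with a prescribed number of curtain inequalities?*

We first determine the distances for which no curtain inequality is needed (Theorem 4). We then allow $K$ subsets of $N$, which may depend on $d$ but not on $a$ or $f$. For planar Euclidean distances and $n^4\le K\le 2^n$, the optimal worst-case ratio is

$$\Theta\left(\frac{\log n}{\log\log K}\right)$$

(Theorems 5 and 6). Thus a constant ratio requires $2^{n^{\Omega(1)}}$ sets, and $2^{n^\varepsilon}$ sets suffice for every fixed $\varepsilon>0$. The lower bound extends to arbitrary valid inequalities on pairs of objects (Corollary 9).

The closest earlier results concern approximations of the transportation cost. The tree formulation of Kleinberg and Tardos [12], with the tree embeddings of Fakcharoenphol, Rao, and Talwar [5], yields the ratio $O(\log n)$ with polynomially many sets for every metric. This approach estimates the transportation cost by a fixed weighted sum of cut imbalances, which is an embedding into $L_1$. On the planar grid, Naor and Schechtman [13] proved that every $L_1$ embedding has distortion $\Omega(\sqrt{\log n})$, and Gartland and Ostrovskii [7] recently obtained the sharp bound $\Omega(\log n)$.

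These lower bounds do not apply to an LP with cut constraints, whose dual weights adapt to the point being evaluated. Indeed, Theorem 5 goes below $\log n$ with $n^4$ sets. Theorem 6 shows how far such adaptation can go.

Section 2 defines the relaxations, and Section 3 treats the case without curtain inequalities. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

## 2 The relaxations and the curtain inequalities

We write $\chi_k$ for a unit vector and $p(S)=\sum_{k\in S}p_k$. In the complete graph on $N$, let $E(S)$ be the set of edges inside $S$ and $\delta(S)$ the set of edges leaving $S$. For a vector $z$ on the edges, put $d\cdot z=\sum_{k<l}d_{kl}z_{kl}$. The symbol $\log$ denotes the logarithm to base two.

For probability vectors $p,q$ on $N$, let $W(p,q)$ be the minimum of $\sum_{k,l}d_{kl}\pi_{kl}$ over nonnegative matrices $\pi$ with marginals $p$ and $q$. The standard relaxation has the value

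$$\mathrm{LP}=\min\Big\{\sum_{i,k}a_{ik}x_{ik}+\sum_{i<j}f_{ij}W(x_i,x_j)\Big\},$$

where each $x_i$ ranges over probability vectors. We denote the integer optimum by $\mathrm{OPT}$. If the pairs with $f_{ij}>0$ form a path, then $\mathrm{LP}=\mathrm{OPT}$, because the matrices $\pi$ along the path define a Markov chain whose expected cost is the LP value.

The symmetric relaxation [14] has vectors $y\in\mathbb R^N$ and $z\in\mathbb R^{E(N)}$ for each pair $i<j$. With $p=x_i$ and $q=x_j$, the constraints are

$$p(N)=q(N)=1,\tag{1}$$

$$p_k+q_k=2y_k+z(\delta(k))\quad(k\in N),\tag{2}$$

$$z\ge0,\qquad 0\le y_k\le\min\{p_k,q_k\}\quad(k\in N).\tag{3}$$

In the objective function, $W(p,q)$ is replaced by the *pair cost* $\sum_kd_{kk}y_k+d\cdot z$.

The two curtain inequalities for $S\subseteq N$ say that $y(S)+z(E(S))\le\min\{p(S),q(S)\}$. Summing (2) over $S$ shows that they are equivalent to

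$$z(\delta(S))\ge|p(S)-q(S)|.\tag{4}$$

For singletons, these are the upper bounds on $y$ in (3).

**Definition 1.** For a family $\mathcal F$ of subsets of $N$, let $\mathrm{LP}_{\mathcal F}$ be the value of the symmetric relaxation with (4) imposed for every pair of objects and every $S\in\mathcal F$. Put

$$\rho(d,\mathcal F)=\inf\{\rho\ge1\mid \mathrm{LP}\le\rho\,\mathrm{LP}_{\mathcal F}\text{ for all }m,a,f\},\qquad \rho_K(d)=\min_{|\mathcal F|\le K}\rho(d,\mathcal F).$$

The next proposition is a fractional form of Hakimi's orientation theorem [8].

**Proposition 2.** *The constraints (1)–(3), with (4) for all $S\subseteq N$, describe $\mathrm{SQSAP}_{2,n}$. Moreover, $\mathrm{LP}_{\mathcal F}\le\mathrm{LP}$ for every instance, with equality when $\mathcal F$ contains all subsets of $N$.*

*Proof.* By definition, $\mathrm{SQSAP}_{2,n}$ consists of the points obtained from probability matrices $\pi$ by taking the marginals $p,q$ and putting $y_k=\pi_{kk}$ and $z_{kl}=\pi_{kl}+\pi_{lk}$. These points satisfy (1)–(4).

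Conversely, by Gale's theorem [6], the cut conditions (4) give a flow $g_{kl}=-g_{lk}$ with $|g_{kl}|\le z_{kl}$ and $\sum_{l\ne k}g_{kl}=p_k-q_k$. Put $\pi_{kk}=y_k$ and $\pi_{kl}=(z_{kl}+g_{kl})/2$. By (2), the marginals of $\pi$ are $p$ and $q$. Its cost equals the pair cost, so the second assertion follows by treating each pair separately. □

## 3 The relaxation without curtain inequalities

Let $\kappa(d)\in[1,\infty]$ be the infimum of the numbers $\kappa\ge1$ such that

$$\min\{d_{kk'}+d_{ll'},\ d_{kl'}+d_{lk'}\}\le\kappa\,(d_{kl}+d_{k'l'})\tag{5}$$

for all distinct $k,l,k',l'$. Thus $\kappa(d)=1$ means that, on any four locations, the minimum cost of a perfect matching is attained at least twice. Equivalently, the off-diagonal part of $-d$ is a valuated matroid of rank two [4].

**Lemma 3.** *Every solution of (1)–(3) is a convex combination of integral points of $\mathrm{SQSAP}_{2,n}$ and points of the form*

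$$p=\tfrac12(\chi_k+\chi_l),\quad q=\tfrac12(\chi_{k'}+\chi_{l'}),\quad y=0,\quad z=\tfrac12(\chi_{kl}+\chi_{k'l'}),\tag{6}$$

*where $k\ne l$ and $k'\ne l'$.*

*Proof.* By (2) and (3), there are $t_k\in[0,1]$ with $p_k-y_k=t_kz(\delta(k))$ and $q_k-y_k=(1-t_k)z(\delta(k))$. Give weight $y_k$ to the assignment $(k,k)$, and weight $z_{kl}t_k(1-t_l)$ to each assignment $(k,l)$ with $k\ne l$.

What remains of $z$ is $z'+z''$, where $z'_{kl}=z_{kl}t_kt_l$ and $z''_{kl}=z_{kl}(1-t_k)(1-t_l)$. The remainders of $p_k$ and $q_k$ are $z'(\delta(k))$ and $z''(\delta(k))$. By (1), $z'$ and $z''$ have the same total $Z$. If $Z>0$, give weight $2z'_{kl}z''_{k'l'}/Z$ to the point (6). These weights reproduce the solution, and they sum to one because $p(N)=1$. □

**Theorem 4.** *We have $\rho(d,\emptyset)\le\kappa(d)$, and $\rho(d,\emptyset)=1$ if and only if $\kappa(d)=1$. If $d$ is a metric, then also $\rho(d,\emptyset)\ge\kappa(d)-1$.*

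*Proof.* At a point (6), $W(p,q)$ is half the left side of (5), and the pair cost is $(d_{kl}+d_{k'l'})/2$. If the two edges share a location, $W(p,q)$ is at most the pair cost. By Lemma 3 and the convexity of $W$, every solution of (1)–(3) therefore has $W(p,q)$ at most $\kappa(d)$ times its pair cost, whenever $\kappa(d)$ is finite. This gives the upper bound.

Suppose that $\kappa(d)>1$. Take a point (6) whose pair cost is less than $W(p,q)$. LP duality gives vectors $u,v$ with $u_s+v_t\le d_{st}$ for all $s,t\in N$ and $u^\top p+v^\top q=W(p,q)$. Take two objects with unit flow and assignment costs $H-u_s$ and $H-v_t$, where $H$ is large. Then $\mathrm{LP}\ge2H>\mathrm{LP}_\emptyset$.

Finally, let $d$ be a metric and let $k,l,k',l'$ be distinct. Take two objects with unit flow, whose assignment costs are zero on $\{k,l\}$ and $\{k',l'\}$, respectively, and large elsewhere. Then $\mathrm{LP}$ is the least distance between these two sets, and $\mathrm{LP}_\emptyset\le(d_{kl}+d_{k'l'})/2$. By the triangle inequality, the left side of (5) is at most $2\mathrm{LP}+d_{kl}+d_{k'l'}$. Hence $\kappa(d)\le\rho(d,\emptyset)+1$. □

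In particular, nothing is lost for $n\le3$, in agreement with the tables of [14]. On the $\sqrt n\times\sqrt n$ grid, the loss is $\Theta(\sqrt n)$.

## 4 An upper bound for doubling metrics

A metric has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half its radius. Finite subsets of the Euclidean plane have bounded doubling dimension.

We use the following form of the theorem of [5]. For every metric $d$ on $n\ge2$ points, there is a random ultrametric $w\ge d$ with $\mathbb E\,w_{kl}\le C_1d_{kl}\log n$ for all $k,l$, where $C_1$ is an absolute constant. Our proof combines it with two known devices: thinning the scales at a random offset, as in [1], and splitting a transportation problem into small problems along a hierarchy, as in Indyk [9].

**Theorem 5.** *Let $d$ be a metric of doubling dimension at most $D$, where $D\ge1$ and $n\ge2$. For every integer $s\ge1$, there is a family $\mathcal F$ with*

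$$|\mathcal F|\le n^3\,2^{2^{D(s+2)}},\qquad\rho(d,\mathcal F)\le1+\frac{32C_1\log n}{s}.$$

*Consequently, $\rho_K(d)=O(\log n/\log\log K)$ for fixed $D$, sufficiently large $n$, and $n^4\le K\le2^n$.*

*Proof.* Choose $w$ as above, and independently choose $r$ uniformly from $\{0,\dots,s-1\}$. Put $\Delta_j=2^{r+sj}$ for $j\in\mathbb Z$. For $k\ne l$, let $\Delta^*_{kl}$ be the largest $\Delta_j$ smaller than $w_{kl}$. As $r$ varies, it runs through the $s$ largest powers of two below $w_{kl}$. Thus

$$\mathbb E\,\Delta^*_{kl}\le\frac{2C_1\log n}{s}\,d_{kl}.\tag{7}$$

By Carathéodory's theorem, we may preserve these expectations while using at most $\binom n2+1$ outcomes $(w,r)$.

(a) *The family.* Fix an outcome. Let $\mathcal P_j$ be the partition of $N$ into the classes of the relation $w_{kl}\le\Delta_j$. Take a maximal set $N_j\subseteq N$ whose pairwise $d$-distances exceed $\Delta_j$. Define $\phi_j:N\to N_j$ by sending each class to a point within $\Delta_j$ of one of its members. Then $d(k,\phi_j(k))\le2\Delta_j$. The map $\phi_j$ is the identity for small $j$ and is constant for large $j$.

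For each $j$ and $Q\in\mathcal P_j$, put into $\mathcal F$ all unions of fibers of $\phi_{j-1}|_Q$. The set $\phi_{j-1}(Q)$ lies in a ball of radius $2\Delta_j$. This ball is covered by $2^{D(s+2)}$ balls of radius $\Delta_{j-1}/2$, each containing at most one point of $N_{j-1}$. Hence there are at most $2^{D(s+2)}$ fibers.

The classes form a laminar family of fewer than $2n$ sets, and each class has more than one fiber for at most one $j$. Taking the union over all outcomes gives the bound on $|\mathcal F|$.

(b) *The ratio.* Let $(p,q,y,z)$ satisfy (1)–(3) and the inequalities (4) for $\mathcal F$. Let $g:N\to\mathbb R$ be 1-Lipschitz, and fix an outcome. For $Q\in\mathcal P_j$, let $g_{j,Q}$ equal $g\circ\phi_{j-1}-g\circ\phi_j$ on $Q$ and zero elsewhere. These functions sum to $g$, up to a constant.

For $\tau>0$, the sets $\{g_{j,Q}>\tau\}$ and $\{g_{j,Q}<-\tau\}$ belong to $\mathcal F$. Integrating (4) over $\tau$ gives

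$$g^\top(p-q)\le\sum_{k<l}z_{kl}\sum_{j,Q}|g_{j,Q}(k)-g_{j,Q}(l)|.$$

Fix $k\ne l$, and write $\Delta^*_{kl}=\Delta_{j^*}$. Levels above $j^*+1$ contribute nothing to the inner sum. Level $j^*+1$ contributes at most $d_{kl}+4\Delta_{j^*}$. Each level $j\le j^*$ contributes at most $2(2\Delta_j+2\Delta_{j-1})\le6\Delta_j$. The inner sum is therefore at most $d_{kl}+16\Delta^*_{kl}$.

Now average over the outcomes and use (7). By LP duality, the maximum of $g^\top(p-q)$ over 1-Lipschitz functions is $W(p,q)$. Hence $W(p,q)\le(1+32C_1s^{-1}\log n)\,d\cdot z$, which proves the bound on $\rho(d,\mathcal F)$.

For the last assertion, take $s=\lfloor(\log\log K-2)/D\rfloor-2$. Then $|\mathcal F|\le n^3K^{1/4}\le K$. □

## 5 A matching lower bound in the plane

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $N$ be the $\sqrt n\times\sqrt n$ grid with Euclidean distances, and let $K\ge n\ge4$. For every family $\mathcal F$ of at most $K$ sets, there is an instance with polynomially many objects in $n$, whose positive flows form a path, such that $\mathrm{OPT}>0$ and*

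$$\mathrm{OPT}=\mathrm{LP}\ge c\,\frac{\log n}{\log\log K}\,\mathrm{LP}_{\mathcal F}.$$

We construct a random probability vector $x(t)$ that moves on $J$ scales at once. A point that stays in its support must travel at average speed $\Omega(J)$. In contrast, the inequalities for $\mathcal F$ can be satisfied at constant cost per unit time, because the same capacities $z$ serve all scales. Multiscale test measures also underlie [7], and our second moment estimate is the usual one for multiplicative cascades [11].

### 5.1 The construction

Add the singletons to $\mathcal F$. This does not change the relaxation, and now $|\mathcal F|\le2K$. Put

$$\gamma=2^{-19},\qquad\beta=\lceil20\gamma^{-1}\ln K\rceil,\qquad b=8\beta^2,\qquad J=\left\lfloor\frac{\log(\sqrt n/30)}{\log b}\right\rfloor.$$

If $J<3$, then $\log n/\log\log K$ is bounded by an absolute constant, and the theorem is trivial. We assume $J\ge3$. Then $J=\Omega(\log n/\log\log K)$ and $J\le\min\{\beta,n\}$.

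Put $R_r=b^r$ for $r\ge0$. Put $P_0=1$ and $P_r=8R_r$ for $r\ge1$. Note that $P_{r-1}$ divides $R_r$.

**Strips.** We use the horizontal *rows* of $\mathbb Z^2$ at heights $\sum_{r=0}^{J-1}2e_rR_r$, where $e_r\in\{0,\dots,\beta-1\}$. A *strip of level $r$* is a set of $\beta^r$ rows obtained by fixing $e_r,\dots,e_{J-1}$. For $r\ge1$, it has $\beta$ *children* of level $r-1$, and its height is at most $2\beta R_{r-1}$. Distinct strips of level $r$ are at distance at least $R_r$.

Each strip $u$ of level $r\ge1$ receives a uniform phase $\theta_u\in[0,P_r)$. At level zero, put $\theta_u=0$. Each strip also receives a velocity $\sigma_u$, which is a uniform random sign at odd levels and zero at even levels. All choices are independent.

**Packets.** A *packet* in a strip $u$ of level $r$ is a pair $Q=(u,j)$ with $j\in\mathbb Z$. Its center at time $t$ is

$$c_Q=\theta_u+\sigma_ut+jP_r.$$

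We attach a probability vector $\xi_Q$ to each packet. At level zero, it is the unit mass at abscissa $c_Q$ in the row $u$. At level $r\ge1$, put

$$h_r(v)=\frac{\max\{R_r-|v|,0\}}{R_r^2},\qquad\alpha_{QQ'}=P_{r-1}h_r(c_{Q'}-c_Q),$$

$$\xi_Q=\frac1\beta\sum_{u'}\sum_{Q'\text{ in }u'}\alpha_{QQ'}\,\xi_{Q'},\tag{8}$$

where $u'$ ranges over the children of $u$. The function $h_r$ is the convolution of two uniform densities on intervals of length $R_r$. Since $P_{r-1}$ divides $R_r$, the weights $\alpha_{QQ'}$ sum to one in each child. Thus $\xi_Q$ is a probability vector.

The support of $\xi_Q$ lies within horizontal distance $R_1+\dots+R_r\le2R_r$ of $c_Q$. Distinct packets of the same level therefore have disjoint supports.

Let $Q^*$ be the packet of level $J$ with index zero. Put $T=7R_J$ and $x(t)=\xi_{Q^*}(t)$ for $0\le t\le T$. At a given time, a packet is *active* if it is $Q^*$ or is reached from $Q^*$ through positive weights in (8).

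The center of $Q^*$ stays in $[-7R_J,15R_J]$. We place the lower left corner of $N$ at $(-10R_J,0)$. Since $\sqrt n\ge30R_J$, the grid then contains all points of the rows within horizontal distance $2R_J+1$ of this center.

### 5.2 The cost of an integral solution

**Lemma 7.** *For every outcome of the construction, if $k_t$ lies in the support of $x(t)$ for $t=0,\dots,T$, then*

$$\sum_{t=0}^{T-1}d(k_t,k_{t+1})\ge JT/84.$$

*Proof.* Let $Q_r(t)$ be the packet of level $r$ whose support contains $k_t$ at time $t$. The centers of $Q_{r-1}(t)$ and $Q_r(t)$ differ by less than $R_r$.

For $r\ge1$, call the step from $t$ to $t+1$ an *$r$-jump* if $Q_r(t)\ne Q_r(t+1)$. Such a step has length at least $R_r$. Indeed, either it changes the strip of level $r$, or its horizontal length is at least $P_r-1-4R_r$.

Fix an odd $r$ with $3\le r\le J$, and consider $7R_r$ consecutive steps without an $r$-jump. The center of $Q_r(t)$ moves by $7R_r$, so the center of $Q_{r-1}(t)$ moves by at least $5R_r$. Centers of level $r-1$ have velocity zero. The latter center thus changes only at $(r-1)$-jumps, and a jump of length $\ell$ changes it by at most $\ell+4R_{r-1}\le5\ell$. Hence these jumps have total length at least $R_r$.

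Put $\psi_r(\ell)=\min\{\ell,R_r\}$ if $\ell\ge R_{r-1}$, and $\psi_r(\ell)=0$ otherwise. Over any $7R_r$ consecutive steps, with or without an $r$-jump, the values of $\psi_r$ on the step lengths sum to at least $R_r$. Over all steps, they sum to at least $T/7$. There are at least $J/4$ choices of $r$, and $\sum_r\psi_r(\ell)\le3\ell$ for every $\ell$. The lemma follows. □

### 5.3 The cost of a fractional solution

For $\nu\in\mathbb R^N$ with $\nu(N)=0$, define the norm

$$\|\nu\|_{\mathcal F}=\min\{d\cdot z\mid z\ge0,\ z(\delta(S))\ge|\nu(S)|\ \ (S\in\mathcal F)\}.$$

Let $\|\nu\|$ be the least cost of transporting the positive part of $\nu$ to its negative part. The edge loads of a transportation plan satisfy the displayed inequality for every $S$. In particular, $\|\nu\|_{\mathcal F}\le\|\nu\|$. A dot denotes a derivative with respect to time.

**Lemma 8.** *For every $t\in[0,T]$, we have $\mathbb E\|\dot x(t)\|_{\mathcal F}\le C_0$, where $C_0=2\gamma^{-2}+4$.*

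*Proof.* Fix $t$. Almost surely, no center of positive level is an integer, and no two centers of consecutive levels differ by an integer. We assume this, so all derivatives below exist.

For $S\in\mathcal F$, let $\partial S$ be the set of endpoints of the horizontal unit edges in $\delta(S)$. In (a)–(e), fix $S$ and an active packet $Q$ in a strip $u$ of level $r\ge1$. Write $R=R_r$, $P=P_{r-1}$ and $h=h_r$.

(a) *The derivative.* For each child $u'$ of $u$, define

$$A_{u'}=\sum_{Q'}Ph'(c_{Q'}-c_Q)\,\xi_{Q'},\qquad X_{u'}=\sum_{Q'}\alpha_{QQ'}\dot\xi_{Q'},\qquad Y_{u'}=\sum_{Q'}\alpha_{QQ'}\xi_{Q'}(\partial S),$$

where the sums run over the packets in $u'$. By (8),

$$\dot\xi_Q=\frac1\beta\sum_{u'}\big((\sigma_{u'}-\sigma_u)A_{u'}+X_{u'}\big),\qquad\xi_Q(\partial S)=\frac1\beta\sum_{u'}Y_{u'}.\tag{9}$$

Here $|\sigma_{u'}-\sigma_u|=1$.

(b) *Comparison with a row.* For each row $\lambda$ of $u$, put

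$$B_\lambda=\sum_{v\in\mathbb Z}h'(v-c_Q)\chi_{(v,\lambda)}.$$

Its negative part is its positive part, of mass $1/R$, translated by $R$. Thus $\|B_\lambda\|\le1$.

Divide $(c_Q-R,c_Q+R)$ into intervals of length $P$. Each contains $P$ integers and one center of $u'$, and $h'(\,\cdot-c_Q)$ is constant on it. Match the corresponding masses of $A_{u'}$ and $B_\lambda$. This moves total mass $2/R$ through a distance of at most

$$P+2R_{r-1}+2\beta R_{r-1}\le4\beta R_{r-1}=R/(2\beta).$$

Hence $\|A_{u'}-B_\lambda\|\le1/\beta$. Let $\zeta_Q$ be the average of the edge loads of these plans over all $u'$ and $\lambda$. It does not depend on $S$, and $d\cdot\zeta_Q\le1/\beta$.

Let $\mu\in[0,1/R]$ be a median of the numbers $|B_\lambda(S)|$. At least half the rows have $|B_\lambda(S)|\le\mu$. Averaging the triangle inequality over these rows gives

$$\frac1\beta\sum_{u'}|A_{u'}(S)|\le\mu+2\zeta_Q(\delta(S)).\tag{10}$$

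We call $(Q,S)$ *good* if, for both $\varepsilon=1$ and $\varepsilon=-1$,

$$\frac1\beta\sum_{u':\ \varepsilon X_{u'}(S)\le0}Y_{u'}\ge\gamma^2\mu.\tag{11}$$

Condition on the phases and velocities of all strips of level at least $r$. This determines $c_Q$, $\mu$, and the active packets of level $r$. We show in (c)–(e) that (11) fails with conditional probability at most $2K^{-5}$. We may assume $\mu>0$.

(c) *Boundary points.* Suppose that $|B_\lambda(S)|\ge\mu$. We have

$$B_\lambda(S)=\frac1{R^2}\sum_{j=1}^{R}\big(\mathbf 1_S(\lceil c_Q\rceil-j,\lambda)-\mathbf 1_S(\lfloor c_Q\rfloor+j,\lambda)\big).$$

At least $\mu R^2$ terms are nonzero, so one of them has $j\le R+1-\mu R^2$. Between its two points lies a horizontal unit edge of $\delta(S)$. One endpoint $(v_\lambda,\lambda)$ of this edge satisfies $|v_\lambda-c_Q|\le\max\{j-1,1/2\}$. Consequently,

$$(v_\lambda,\lambda)\in\partial S,\qquad h(v_\lambda-c_Q)\ge\mu/2.$$

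Mark one such point in each of these rows. At least half the rows of $u$ are marked. It follows that at least $\beta/3$ children have at least a quarter of their rows marked.

Fix such a child $u'$, and let $\Gamma$ be its set of marked points. Put

$$U=\sum_{Q'\text{ in }u':\ h(c_{Q'}-c_Q)\ge\mu/2}P\,\xi_{Q'}(\Gamma).$$

Then $Y_{u'}\ge\mu U/2$.

(d) *Two moments of $U$.* For a strip $\tilde u$ of level $s<r$, a point $(v,\lambda)$ in it, and a bounded measurable function $g$, we have

$$\mathbb E\sum_{\tilde Q\text{ in }\tilde u}P_s\,g(c_{\tilde Q})\,\xi_{\tilde Q}(v,\lambda)=\beta^{-s}\,\mathbb E\,g(v+\omega_s).\tag{12}$$

Here $\omega_s$ is a sum of independent variables with densities $h_1,\dots,h_s$, and $\omega_0=0$. The identity is immediate for $s=0$. For $s\ge1$, substitute (8) and average over $\theta_{\tilde u}$. This gives $1/\beta$ times the same expression for the child containing $\lambda$, with $g$ replaced by $g*h_s$, so induction applies.

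The variable $\omega_{r-1}$ is symmetric, and $|\omega_{r-1}|\le R/2$. With probability at least $1/2$, it is zero or points from $v_\lambda$ toward $c_Q$. In that case

$$h(v_\lambda+\omega_{r-1}-c_Q)\ge\min\{h(v_\lambda-c_Q),\,h(R/2)\}\ge\mu/2.$$

Since $|\Gamma|\ge\beta^{r-1}/4$, (12) gives $\mathbb EU\ge1/8$.

For the second moment, put $G_{\tilde u}=\beta^sP_s\sum_{\tilde Q\text{ in }\tilde u}\xi_{\tilde Q}$. By (12), it has mean one at every point of $\tilde u$, and it equals one if $s=0$. For $s\ge1$, the translates of $h_s$ by $P_s\mathbb Z$ have disjoint supports, and $P_sh_s\le8$. By (8), $G_{\tilde u}$ is therefore at most eight times the corresponding function of a child, at every point of that child. Also,

$$U\le\beta^{-(r-1)}\sum_{k\in\Gamma}G_{u'}(k).$$

Consider two marked points $k,l$ whose smallest common strip lies $j$ levels below $u'$. If $k\ne l$, descending $j+1$ levels reaches two independent strips, and so $\mathbb E[G_{u'}(k)G_{u'}(l)]\le64^{j+1}$. If $k=l$, the same bound holds because $j=r-1$ and $G_{u'}\le8^{r-1}$. A fraction of at most $\beta^{-j}$ of the ordered pairs of rows of $u'$ have a given value of $j$. Hence

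$$\mathbb EU^2\le64\sum_{j\ge0}(64/\beta)^j\le128.$$

The Paley–Zygmund inequality $\Pr[U\ge\frac12\mathbb EU]\ge(\mathbb EU)^2/(4\mathbb EU^2)$ now yields

$$\Pr[Y_{u'}\ge\mu/32]\ge2^{-15}.$$

(e) *Signs.* Since the phases are uniform, the sets of centers at time $t$ in $u'$ and its substrips are independent of the velocities of these strips. Given these sets, $Y_{u'}$ is fixed, while $X_{u'}(S)$ is a homogeneous linear function of these velocities. Its conditional distribution is therefore symmetric. For each sign $\varepsilon$, we obtain

$$\Pr[Y_{u'}\ge\mu/32\text{ and }\varepsilon X_{u'}(S)\le0]\ge2^{-16}.$$

These events are independent for the children selected in (c), and the expected number that occur is at least $2^{-16}\beta/3\ge2\gamma\beta$. By the Chernoff bound, fewer than $\gamma\beta$ occur with probability at most $e^{-\gamma\beta/4}\le K^{-5}$. If at least $\gamma\beta$ occur, then (11) holds for this sign. This proves the claim made in (b).

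(f) *Sharing the capacities.* There are at most $n$ active packets at each level, since their supports are disjoint. Thus all pairs $(Q,S)$ are good, except with probability at most $nJ\cdot2K\cdot2K^{-5}\le1/J$.

For active packets, put $\eta_Q=0$ at level zero, and at higher levels put

$$\eta_Q=2\zeta_Q+\frac1\beta\sum_{u'}\sum_{Q'\text{ in }u'}\alpha_{QQ'}\eta_{Q'}.$$

At level $r$, we have $d\cdot\eta_Q\le2r/\beta\le2$. If all pairs are good, we claim that every active packet satisfies

$$|\dot\xi_Q(S)|\le\gamma^{-2}\xi_Q(\partial S)+\eta_Q(\delta(S))\qquad(S\in\mathcal F).\tag{13}$$

At level zero, the left side vanishes. At a higher level, fix a sign $\varepsilon$. In (9), discard the terms $X_{u'}$ with $\varepsilon X_{u'}(S)\le0$, and apply the induction hypothesis to the others. With (10), this gives

$$\varepsilon\dot\xi_Q(S)\le\mu+\frac{\gamma^{-2}}{\beta}\sum_{u':\ \varepsilon X_{u'}(S)>0}Y_{u'}+\eta_Q(\delta(S)).$$

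Bounding $\mu$ by (11) and using the second identity in (9) proves (13).

Now let each point $k$ contribute capacity $\gamma^{-2}x_k(t)$ to both of its horizontal unit edges, and add $\eta_{Q^*}$. By (13), this vector is feasible in the definition of $\|\dot x(t)\|_{\mathcal F}$. Its cost is at most $2\gamma^{-2}+2$.

If some pair is not good, (b) still gives $\|A_{u'}\|\le2$, and induction on (9) gives $\|\dot x(t)\|\le2J$. This event contributes at most $2$ to the expectation. □

*Proof of Theorem 6.* The function $x(t)$ is Lipschitz in $t$. Integrating Lemma 8, we find an outcome with

$$\sum_{t=0}^{T-1}\|x(t+1)-x(t)\|_{\mathcal F}\le C_0T.$$

Fix this outcome, and let $z^t$ attain the norm in the $t$-th term. Put $\varepsilon_0=1/(JT(T+1))$ and $L=\lceil C_0Tn/\varepsilon_0\rceil$.

The objects are $0,1,\dots,LT$, so their number is polynomial in $n$. Consecutive objects have unit flow, and all other flows vanish. For $t=0,\dots,T$, object $Lt$ has assignment cost $JT$ outside the support of $x(t)$. All other assignment costs are zero. Lemma 7 and the triangle inequality give

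$$\mathrm{LP}=\mathrm{OPT}\ge JT/84.$$

To define a fractional solution, assign to object $Lt$ the vector $(1-\varepsilon_0)x(t)+(\varepsilon_0/n)\mathbf 1$, and interpolate linearly for the other objects. For consecutive objects between $Lt$ and $L(t+1)$, take $z=z^t/L$ and define $y$ by (2). Then (4) holds for every $S\in\mathcal F$, and the singletons give the upper bounds in (3). Distinct grid points have distance at least one, so

$$z(\delta(k))\le C_0T/L\le\varepsilon_0/n\le p_k+q_k.$$

Hence $y\ge0$. For pairs with zero flow, use the point of $\mathrm{SQSAP}_{2,n}$ given by $\pi_{kl}=p_kq_l$.

The assignment costs total at most $(T+1)JT\varepsilon_0=1$. Therefore $\mathrm{LP}_{\mathcal F}\le C_0T+1$. Since $J=\Omega(\log n/\log\log K)$, the theorem follows. □

Other inequalities on pairs of objects do no better.

**Corollary 9.** *Theorem 6 remains true, with a smaller absolute constant, if the curtain inequalities for $\mathcal F$ are replaced by any prescribed list of $K$ linear inequalities valid for $\mathrm{SQSAP}_{2,n}$, imposed on every pair of objects.*

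*Proof.* By Proposition 2, Farkas' lemma and Carathéodory's theorem, each inequality in the list follows from (1)–(3) and at most $2n^2$ curtain inequalities. Apply Theorem 6 to the resulting family of at most $2n^2K\le K^4$ sets. □

## 6 Conclusion and future work

A four-point condition decides for which distances the symmetric relaxation always matches the standard one. For planar Euclidean distances and $n^4\le K\le2^n$, curtain inequalities for $K$ sets chosen in advance reduce the worst-case loss to $\Theta(\log n/\log\log K)$, and no list of $K$ valid pair inequalities achieves a smaller order.

The lower bound does not apply to inequalities generated for a particular instance. For a solution of (1)–(3), a violated inequality (4) can be found by a minimum cut computation, and Proposition 2 shows that repeated separation recovers the whole standard bound. This supports the branch-and-cut approach proposed in [14].

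For arbitrary metrics and polynomially many sets, the optimal worst-case ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We do not know whether the doubling assumption in the last assertion of Theorem 5 can be removed.
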